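# A Jump-Distance Law for the High-SNR Capacity of Gaussian Channels with Geometric Duplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to second order at high SNR, the capacity of the signal-level nanopore channel when the current levels are real numbers restricted only by a unit average-power constraint. Each level is held for a geometric number of samples with mean $\mu$, and each sample is observed in Gaussian noise of variance $\sigma^2$. We let the SNR per level, $\rho=\mu/\sigma^2$, tend to infinity, with $\mu$ bounded away from one and at most polynomial in $\rho$. In this range, the capacity lost by not knowing the segment boundaries is asymptotic to $\pi^{-1/2}\int_0^\infty(1-e^{-g(j)})\,dj$, where $g$ is an explicit penalty on the jump distance $j$ between adjacent levels. First-order Markov sources attain this loss, and every stationary source that attains it must thin its small jumps by the factor $e^{-g(j)}$, in a weak asymptotic sense. For fixed $\mu$, the loss is asymptotic to $\sigma\sqrt{2\ln\rho/\pi}$, and a minimum-jump constraint is optimal to this order. For fixed $\sigma$, the loss is asymptotic to $\ln\rho/\sqrt{2\rho}$, and the optimal rule is a soft inverse-square repulsion between successive levels.

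## I. Introduction

A nanopore sequencer reports a noisy staircase. The height of each step is set by the bases inside the pore, and its length by the random time that they spend there. The noisy nanopore channel of McBain, Viterbo and Saunderson [2]–[4] models this signal by repeating each current level a random number of times and adding Gaussian noise. The receiver is not told where one step ends and the next begins.

Small jumps between adjacent levels are hard to detect. This observation led in [2] to sources that forbid jumps below a chosen threshold. For geometric durations, McBain and Viterbo [1] decomposed the information rate into an intersymbol-interference term and a segmentation penalty. They then derived a jump-reliability lower bound, whose penalty depends only on the distribution of jump distances. These results show that large jumps are sufficient for good synchronisation. They leave open whether jump distances govern the *capacity*, how large a jump has to be, and whether a hard threshold is the right design.

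Few capacity results are available for comparison. Without noise, the channel is a sticky channel. Its capacity was bounded in [6], [7], and Kovačević [8] found it exactly for a range of parameters. With Gaussian noise, Huang, Niesen and Gupta [9] determined the capacity per unit energy. Rameshwar and Weinberger [5] gave general bounds, and showed that a fixed finite set of levels can be denoised at high sampling rates. Their general lower bound, like the elementary bound in [1], subtracts the whole duration entropy, which is at least $\ln\mu$. We know of no earlier result that identifies the order of the synchronisation loss of the power-constrained Gaussian channel at high SNR.

The main contribution of this paper is an asymptotically exact formula for that loss. Let $C$ be the capacity with real-valued levels of unit average power, and let $C_{\rm sync}$ be the capacity when the receiver knows the durations. With $K_1,K_2$ independent geometric durations of mean $\mu$, and $\rho=\mu/\sigma^2$, we prove that

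$$
C_{\rm sync}-C\sim\frac1{\sqrt\pi}\int_0^\infty\big(1-e^{-g(j)}\big)\,dj,
\qquad
g(j)=\mathbb E\left[\frac12\ln\rho-\frac{j^2}{2\sigma^2}\,\frac{K_1K_2}{K_1+K_2}\right]_+ .
\tag{1}
$$

The formula holds as $\rho\to\infty$, uniformly when $\mu$ is bounded away from one and at most polynomial in $\rho$. It therefore covers low noise, high sampling rates, and the transition between them.

The specific contributions, all in this asymptotic range, are the following.

- We prove a converse in terms of jump distances. It applies to arbitrary inputs, with any amount of memory.
- We construct first-order Markov sources that meet this converse to second order.
- We show that the distribution of small jumps is forced: every second-order optimal stationary source has the same one.
- We find that a minimum jump distance of about $\sigma\sqrt{2\ln\rho}$ is second-order optimal when $\mu=o(\sqrt{\ln\rho})$. When $\mu/\ln\rho\to\infty$, optimality requires a soft constraint.
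- We compute the loss of independent Gaussian levels. It exceeds the optimal loss by a factor of order at least $\sqrt{\ln\rho}$.

The level set is unrestricted in our results. Thus $C$ is the limit for the best possible level mapping of unit power, over alphabets of any size. We do not determine the capacity of a fixed four-letter pore, which is at most two bits per base.

The form of the result, a second-order term together with the perturbed source that attains it, follows the work of Kanoria and Montanari on the deletion channel [10]. Our converse uses the duality method [7], [11]. The two-segment statistic in (1) and the multiscale window test in Section VI are familiar from change-point analysis [12]. The new steps are a duality bound that merges segments, and a scheme that describes an undetected boundary at a cost equal, to leading order, to its missing evidence.

Section II introduces the jump penalty, and Section III defines the channel. Section IV states the main results. Sections V and VI prove the upper and lower bounds, and Section VII specialises them to two sampling regimes.

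### A. Notation

Logarithms are natural, and rates are in nats per input level. We write $[y]_+=\max(y,0)$, $\phi_v$ for the centred normal density of variance $v$, and $\phi=\phi_1$. Discrete entropy is $H$, binary entropy is $h_b$, and differential entropy is $h$. For a stationary process, $h(X)$ is the differential entropy rate.

Put $\rho=\mu/\sigma^2$ and $\Lambda=\frac12\ln\rho$. Fix $\mu_0>1$ and $a\ge1$. All asymptotic statements are uniform in the range

$$
\rho\to\infty,\qquad \mu_0\le\mu\le\rho^{a}. \tag{2}
$$

Implied constants may depend on $\mu_0$, $a$ and parameters declared fixed. Terms written $o(m)$ refer to block length $m\to\infty$ at fixed $(\mu,\sigma)$. We often use Jensen's inequality in the form

$$
\mathbb E[\mathbf 1_A\ln V]\le \mathbb P(A)\ln\frac{\mathbb EV}{\mathbb P(A)}\qquad(V>0). \tag{3}
$$

## II. Jump Penalty Functionals

Let $K,K_1,K_2,\ldots$ be independent geometric variables on $\{1,2,\ldots\}$ with mean $\mu$. Since $\mathbb P(K=k)\le1/\mu$, we have

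$$
\mathbb P(K\le y)\le \frac y\mu,\qquad \mathbb EK^{-s}\le\frac{\mu^{-s}}{1-s}\quad(0<s<1). \tag{4}
$$

Also, $\mathbb EK^{-1}=\ln\mu/(\mu-1)$. Set $\kappa=K_1K_2/(K_1+K_2)$, so that $\frac12\min(K_1,K_2)\le\kappa\le\min(K_1,K_2)$.

Consider two adjacent segments with these durations and with levels at distance $j$. The best constant fit to them leaves squared error $j^2\kappa$. The *evidence* for the boundary is therefore $j^2\kappa/(2\sigma^2)$ nats. A freely chosen level carries about $\Lambda$ nats, and the jump penalty is the mean amount by which the evidence falls short of this.

**Definition 1 (Jump penalty).** The jump penalty and the loss functional are

$$
g(j)=\mathbb E\Big[\Lambda-\frac{j^2\kappa}{2\sigma^2}\Big]_+,\qquad
L=\frac1{\sqrt\pi}\int_0^\infty\big(1-e^{-g(j)}\big)\,dj .
$$

The function $g$ is even, Lipschitz, and nonincreasing on $[0,\infty)$. We use three scales:

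$$
J_{\min}=2\sigma\sqrt\Lambda,\qquad J_0=\sqrt{\Lambda/\rho},\qquad
J_*=J_0\sqrt{\min(\mu,\Lambda)}=\min\big(\sigma\sqrt\Lambda,\ \Lambda/\sqrt\rho\big).
$$

Note that $\rho^{-1/2}=o(J_0)$, $J_0\le J_*$ and $J_*\to0$.

**Lemma 1 (Size of the penalty).** *Let $\Lambda\ge1$. Then $g(j)=0$ for $j\ge J_{\min}$, and*

$$
\mathbb P\Big(\frac{j^2\kappa}{2\sigma^2}<\Lambda\Big)\le\frac{8J_0^2}{j^2},\qquad g(j)\le\frac{8\Lambda J_0^2}{j^2}. \tag{5}
$$

*Moreover, $\int_{RJ_*}^\infty g\le 8J_*/R$ for $R\ge2$, and $J_*/16\le L\le4J_*$.*

*Proof.* The first claim follows from $\kappa\ge\frac12$. The event in (5) implies $\min(K_1,K_2)<4\Lambda\sigma^2/j^2$, so (5) follows from (4). If $\mu\le\Lambda$, then $g$ vanishes beyond $2J_*$. Otherwise $\Lambda J_0^2=J_*^2$. Both cases give the tail bound, and hence $L\le6J_*/\sqrt\pi$.

The event $K_1\le\max(1,\mu/\Lambda)$ has probability at least $1/(4\Lambda)$. On this event the evidence at $j=J_*$ is at most $\Lambda/2$. Thus $g\ge\frac18$ on $[0,J_*]$, which gives the lower bound on $L$. ∎

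## III. Gaussian Geometric Duplication Channels

**Definition 2 (Channel).** The input is a random vector $X^m\in\mathbb R^m$ with $\frac1m\sum_i\mathbb EX_i^2\le1$. With $T_i=K_1+\cdots+K_i$ and $T_0=0$, the output $Y=Y^{T_m}$ is

$$
Y_t=X_i+N_t\qquad(T_{i-1}<t\le T_i).
$$

The $N_t$ are independent $\mathrm{Normal}(0,\sigma^2)$ variables, and the input, durations and noise are mutually independent.

Segment $i$ consists of the positions in $(T_{i-1},T_i]$, and $\bar Y_i$ is the mean of its samples. Boundary $i$ separates segments $i$ and $i+1$. Its jump distance and evidence are

$$
J_i=|X_{i+1}-X_i|,\qquad \mathcal E_i=\frac{J_i^2\kappa_i}{2\sigma^2},\qquad\text{where }\ \kappa_i=\frac{K_iK_{i+1}}{K_i+K_{i+1}} .
$$

We write $J$ for $J_i$ at a uniformly chosen boundary.

The capacity is $C=\limsup_m\frac1m\sup I(X^m;Y)$. It has the usual operational meaning by the block argument for synchronisation channels [13], because revealing the output lengths of successive $m$-blocks costs only $H(T_m)/m\to0$ nats per level. For a stationary source, the rate $I_T(X;Y)=\lim_m\frac1mI(X^m;Y)$ exists by subadditivity.

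If the receiver knows the durations, the channel is memoryless and has capacity

$$
C_{\rm sync}=\tfrac12\,\mathbb E\ln(1+K/\sigma^2).
$$

Put $C_0=\frac12\mathbb E\ln(K/\sigma^2)$ and $C_1=C_0+\frac12\mathbb E[\sigma^2/K]$. In the range (2),

$$
C_0\le C_{\rm sync}\le C_1=C_0+O(\Lambda/\rho). \tag{6}
$$

These three quantities are therefore interchangeable up to $o(J_0)$.

**Remark 1 (Pore models).** Taking $X_i=f(S_i)$ for a level mapping $f$ and a state sequence $S$ gives the channel of [1]. Its information rate is at most $C$ whenever the levels have mean square at most one.

**Definition 3 (Jump-shaped source).** Let $w:\mathbb R\to[0,1]$ be even, with $\int(1-w)=O(J_*)$. The jump-shaped source with profile $w$ is the stationary Markov chain with transition density

$$
p(x'\mid x)=\frac{\phi_v(x')\,w(x'-x)}{z(x)},\qquad z(x)=\int\phi_v(x')\,w(x'-x)\,dx'.
$$

The chain is reversible, with stationary density proportional to $\phi_vz$. For $v$ near one, $z=1-O(J_*)$ uniformly in $x$. By continuity, we can and do choose $v=1+O(J_*)$ so that $\mathbb EX_i^2=1$.

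## IV. The Jump-Distance Law

**Theorem 1 (Capacity).** *In the range (2),*

$$
C=C_{\rm sync}-(1+o(1))\,L .
$$

*For each fixed $\epsilon\in(0,\frac12)$, the jump-shaped source with profile $w(j)=e^{-g((1-\epsilon)j)}$ satisfies*

$$
I_T(X;Y)\ge C_{\rm sync}-(1+o(1))\,\frac{L}{1-\epsilon}.
$$

The formula balances two costs. Independent Gaussian levels have jump density $1/\sqrt\pi$ near zero. Multiplying this density by $w(j)$ costs $w\ln w-w+1$ in source entropy, and the remaining jumps cost $wg$ in missing evidence. The sum is smallest at $w=e^{-g}$, where it equals $1-e^{-g}$. The next theorem shows that no other distribution of small jumps can do as well.

**Theorem 2 (Necessity of the jump law).** *In the range (2), consider any family of stationary sources with $\mathbb EX_1^2\le1$ and $I_T(X;Y)\ge C-o(L)$. For every fixed compactly supported Lipschitz function $\chi$ on $[0,\infty)$,*

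$$
\mathbb E\,\chi(J/J_*)=\frac1{\sqrt\pi}\int_0^\infty e^{-g(j)}\chi(j/J_*)\,dj+o(J_*).
$$

**Theorem 3 (Independent levels).** *In the range (2), independent standard normal levels satisfy*

$$
C_{\rm sync}-I_T(X;Y)\sim\frac1{\sqrt\pi}\int_0^\infty g(j)\,dj=\frac{\sigma(\ln\rho)^{3/2}}{3\sqrt\pi}\,\mathbb E\kappa^{-1/2}.
$$

By (4) and Jensen's inequality, the last expression is of order $\Lambda J_0$. Its ratio to $L$ is of order $\Lambda/\sqrt{\min(\mu,\Lambda)}\ge\sqrt\Lambda$. Shaping the jumps thus improves the order of the loss.

## V. Upper Bounds via Merging

### A. The Merging Bound

When a boundary has little evidence, the output is also well explained by an input with one level fewer. The following non-asymptotic bound makes this precise.

Call a bounded measurable function $F$ on $\bigcup_{n\le m}\mathbb R^n$ *admissible* if $\mathbb Ee^{F}\le1$ under the standard normal law on each $\mathbb R^n$.

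**Theorem 4 (Merging bound).** *Let $\mathcal M\subseteq\{1,\ldots,m-1\}$ be determined by $(X^m,K^m)$ and contain no two consecutive indices. Put $\beta_i=\mathbb P(i\in\mathcal M\mid X^m)$. Erase the boundaries in $\mathcal M$, and let $U$ be the vector of sample means of the resulting segments. For every admissible $F$,*

$$
I(X^m;Y)\le mC_1+\ln m-\mathbb EF(U)-\sum_{i}\mathbb E\left[\mathbf 1_{i\in\mathcal M}(\Lambda-\mathcal E_i)-\beta_i\ln\frac{36\mu}{(\mu-1)\beta_i^3}\right]. \tag{7}
$$

*Proof.* Let $W_x$ be the output law for input $x$. For every sub-probability measure $Q$, we have $I(X^m;Y)\le\mathbb E\,D(W_{X^m}\|Q)$.

Construct $Q$ as follows. Draw $n$ uniformly from $\{1,\ldots,m\}$, and draw a vector $k'$ of $n$ geometric durations. Give the segment means the density $e^{F(u)}\prod_j\phi(u_j)$. Independently, give the deviations from these means the law that they have under pure noise. Write $q(y\mid k')$ for the resulting density.

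Fix $x$, and let $K'$ be the durations after erasure. The weights

$$
b(k,\mathcal M)=\prod_{i\in\mathcal M}\frac{\beta_i}{k_i+k_{i+1}-1}\prod_{i\notin\mathcal M}(1-\beta_i)
$$

sum to at most one over the pairs $(k,\mathcal M)$ that merge to a given $k'$. Indeed, once $\mathcal M$ is given, a merged segment of length $\ell$ can be split in $\ell-1$ ways. The log-sum inequality therefore gives

$$
D(W_x\|Q)\le\ln m+\mathbb E\ln\frac{P(K^m)}{P(K')\,b(K^m,\mathcal M)}+\mathbb E\ln\frac{W(Y\mid x,K^m)}{q(Y\mid K')}, \tag{8}
$$

where $P$ is the product geometric mass function and $W(\cdot\mid x,k)$ is the Gaussian output density.

We have $P(K^m)/P(K')=(\mu-1)^{-|\mathcal M|}$. By (3), the first expectation in (8) is at most

$$
\sum_i\Big[h_b(\beta_i)+\beta_i\ln\frac{2\mu}{(\mu-1)\beta_i}\Big].
$$

Given $K^m$, the second expectation is a Gaussian divergence minus the conditional mean of $F(U)$. A segment of length $\ell$ and mean level $\bar x$ contributes

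$$
\tfrac12\big[\ln(\ell/\sigma^2)+\sigma^2/\ell+\bar x^2-1\big]
$$

through its sample mean. A merged segment contributes a further $\mathcal E_i$ through its deviations. Without erasures, these terms have total expectation $mC_1+\frac12\sum_i(x_i^2-1)$. Erasing boundary $i$ changes the total by at most

$$
-\tfrac12\ln(\kappa_i/\sigma^2)+\tfrac12+\mathcal E_i=-(\Lambda-\mathcal E_i)+\tfrac12+\ln\sqrt{\mu/\kappa_i}.
$$

By (4), $\mathbb E\sqrt{\mu/\kappa_i}\le4$. By (3), the last term therefore contributes at most $\beta_i\ln(4/\beta_i)$. Now use $h_b(\beta)\le\beta\ln(e/\beta)$ and $8e^{3/2}<36$, and average over $x$. ∎

### B. A Converse in Terms of Jump Distances

Put $\alpha=1-\Lambda^{-1/2}$ and

$$
g_-(j)=\mathbb E\Big[\Lambda-\sqrt\Lambda-\frac{j^2\kappa}{2\sigma^2}\Big]_+=\alpha\,g(j/\sqrt\alpha).
$$

**Lemma 2 (Jump converse).** *Fix $R\ge4$. Let $\gamma$ and $\psi$ be even functions that are bounded in absolute value by $R$ and vanish outside $[-RJ_*,RJ_*]$. Suppose that $0\le\gamma\le g_-$ and that $\psi$ is $(R/J_*)$-Lipschitz. Let $m\ge\rho$, and suppose that the input satisfies $\Delta:=C_1-\frac1mI(X^m;Y)\le RJ_*$. Then, uniformly over these choices,*

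$$
\Delta\ge\mathbb E[\gamma(J)+\psi(J)]+\frac1{\sqrt\pi}\int_0^\infty\big(1-e^{\psi(j)}\big)\,dj-o(J_*). \tag{9}
$$

*Proof.* We first show that small jumps are rare and isolated. Write

$$
\bar Y_{i+1}-\bar Y_i=X_{i+1}-X_i+\xi_i .
$$

The $\xi_i$ are identically distributed and independent of $X^m$, and $\mathbb E|\xi_i|\le4\rho^{-1/2}=o(J_*)$. Hence $|\xi_{i-1}|$ and $|\xi_i|$ are both at most $J_*$ with probability at least $\frac12$.

With $\mathcal M$ empty, (7) says that $\mathbb EF(\bar Y)\le m\Delta+\ln m$. For $r\ge J_*$, take

$$
F(u)=\sum_{i\text{ odd}}\mathbf 1\{|u_{i+1}-u_i|\le2r\}-cmr .
$$

Under the standard normal law, the indicators are independent and each has mean $O(r)$. Thus $F$ is admissible for a suitable constant $c$. The same holds for even $i$, and we obtain

$$
\mathbb P(J\le r)=O(r)\qquad(r\ge J_*). \tag{10}
$$

Next, sum over one residue class of $i$ modulo three and take

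$$
F(u)=\frac\Lambda2\sum_i\mathbf 1\{|u_i-u_{i-1}|\le2RJ_*,\ |u_{i+1}-u_i|\le2RJ_*\}-cm\rho^{1/4}R^2J_*^2 .
$$

This is admissible because $e^{\Lambda/2}=\rho^{1/4}$. Since $\rho^{1/4}J_*^2=o(J_*)$, we obtain

$$
\frac1m\sum_i\mathbb P(J_{i-1}\le RJ_*,\ J_i\le RJ_*)=O(J_*/\Lambda). \tag{11}
$$

We now choose the main test function. Let $\mathsf A$ be the self-adjoint operator on $L^2(\phi)$ with kernel $e^{\psi(u-u')}$. It equals the projection onto constants plus an operator of norm at most $\|\phi\|_\infty\|e^\psi-1\|_1=O(J_*)$, by the Schur test. First-order perturbation of the top eigenvalue gives

$$
\ln\|\mathsf A\|=\int\phi_2\,(e^\psi-1)+O(J_*^2)=\frac1{\sqrt\pi}\int_0^\infty(e^\psi-1)+O(J_*^2). \tag{12}
$$

On $\mathbb R^n$, set

$$
F(u)=\sum_{j<n}\psi(u_{j+1}-u_j)-(n-1)\ln\|\mathsf A\| .
$$

This function is admissible because $\langle1,\mathsf A^{n-1}1\rangle\le\|\mathsf A\|^{n-1}$. Erasing one boundary changes $F$ by $O(1)$, so $F(U)\ge F(\bar Y)-O(|\mathcal M|)$. Moreover,

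$$
|\psi(d+\xi)-\psi(d)|\le2R\min(1,|\xi|/J_*)\,\mathbf 1\{|d|\le RJ_*+|\xi|\}.
$$

By (10) and independence, the right side has mean $O(\mathbb E|\xi_1|)=o(J_*)$ when $d$ is the signed jump at a uniformly chosen boundary and $\xi$ is its noise. Therefore

$$
\tfrac1m\mathbb EF(\bar Y)=\mathbb E\psi(J)-\ln\|\mathsf A\|+o(J_*). \tag{13}
$$

Finally, take

$$
\mathcal M=\{i\ge2:\ J_i\le RJ_*<J_{i-1},\ \ \mathcal E_i\le\Lambda-\sqrt\Lambda\}.
$$

This set contains no two consecutive indices. The cost of boundary $i$ in (7), including the change in $F$, is $\beta_i(O(1)+3\ln(1/\beta_i))$. Treating $\beta_i\ge\Lambda^{-2}$ and $\beta_i<\Lambda^{-2}$ separately, this cost is at most

$$
\beta_i\sqrt\Lambda+O(1/\Lambda)\,\mathbf 1\{J_i\le RJ_*\}.
$$

By (10), the second terms have total mean $o(mJ_*)$. After subtracting the first term from the gain, boundary $i$ contributes

$$
\mathbb E\big[\mathbf 1\{J_i\le RJ_*<J_{i-1}\}\,g_-(J_i)\big]\ge\mathbb E\gamma(J_i)-R\,\mathbb P(J_{i-1}\le RJ_*,\ J_i\le RJ_*).
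$$

Substituting (11)–(13) into (7) proves (9). ∎

### C. Proof of the Converse in Theorem 1, and of Theorem 2

Fix $\epsilon\in(0,\frac12)$. For $j\ge0$, define the nonincreasing function

$$
\hat g(j)=(1-\epsilon)\min\{g(j),1/\epsilon\}\,\mathbf 1\{j\le J_*/\epsilon\}.
$$

Let $\gamma(j)$ be the average of $\hat g$ over $[\,|j|+\epsilon J_*,\ |j|+2\epsilon J_*]$. Then $\gamma$ is bounded by $1/\epsilon$, is $\epsilon^{-2}J_*^{-1}$-Lipschitz, and vanishes beyond $J_*/\epsilon$. On $[0,J_*/\epsilon]$, for large $\rho$,

$$
\gamma(j)\le(1-\epsilon)g(j+\epsilon J_*)\le g_-(j)\le g(j).
$$

Also, $\gamma(j)\ge\hat g(j+2\epsilon J_*)$, and on $[0,J_*/\epsilon]$ we have

$$
1-e^{-\hat g}\ge(1-\epsilon)(1-e^{-1/\epsilon})(1-e^{-g}).
$$

Lemma 1 now gives, with an absolute constant $c$,

$$
0\le\int_0^\infty\big(e^{-\gamma}-e^{-g}\big)\le c\,\epsilon J_* . \tag{14}
$$

Take $R=\epsilon^{-2}$ and $\psi=-\gamma$. If $\Delta>RJ_*$, then $\Delta\ge L$ by Lemma 1. Otherwise, (9) and (14) give $\Delta\ge L-c\epsilon J_*-o(J_*)$. Since $\epsilon$ is arbitrary, (6) yields $C\le C_{\rm sync}-(1-o(1))L$.

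For Theorem 2, we use the lower bound in Theorem 1, which is proved independently in Section VI. The hypothesis then gives $\Delta\le L+o(J_*)$ for large $m$. Apply Lemma 2 with a larger fixed $R$ and

$$
\psi(j)=-\gamma(j)+t\chi(|j|/J_*),\qquad |t|\le1 .
$$

Expanding $e^{t\chi}$ and using (14), we obtain

$$
t\left[\mathbb E\chi(J/J_*)-\frac1{\sqrt\pi}\int_0^\infty e^{-g(j)}\chi(j/J_*)\,dj\right]\le c_\chi(t^2+\epsilon)J_*+o(J_*),
$$

where $c_\chi$ depends only on $\chi$. Take $t=\pm\sqrt\epsilon$. Letting $\rho\to\infty$ and then $\epsilon\to0$ proves Theorem 2. ∎

## VI. Lower Bounds via Guided Segmentation

### A. Jump-Shaped Sources

Call a stationary source *$B$-regular* if $\mathbb EX_1^2\le1$ and the following hold for every $m$ and $i\le m$:

- The density $p$ of $X^m$ is positive and locally Lipschitz.
- The conditional density of $X_i$ given the other coordinates is at most $B$.
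- $\mathbb E|\partial_i\ln p(X^m)|\le B$.

The jump distance of such a source has density at most $2B$.

**Lemma 3 (Entropy of a jump-shaped source).** *The source with profile $w$ has jump density $O(w)$, and*

$$
h(X)\ge\tfrac12\ln(2\pi e)-\mathbb E\ln w(J)-\frac1{\sqrt\pi}\int_0^\infty(1-w)-O(J_*^2). \tag{15}
$$

*For the profile in Theorem 1, it is $B$-regular with $B=O(1)$.*

*Proof.* Two successive levels have density $(1+O(J_*))\phi_v(x)\phi_v(x')w(x'-x)$, which gives the first claim. Since $\mathbb EX_2^2=1$,

$$
h(X)=\tfrac12\ln(2\pi v)+\frac1{2v}-\mathbb E\ln w(J)+\mathbb E\ln z(X_1).
$$

The first two terms sum to at least $\frac12\ln(2\pi e)$. The last equals $-\int\phi_{2v}(1-w)+O(J_*^2)$, and $\phi_{2v}\le(4\pi v)^{-1/2}$. This proves (15).

For an interior index, the conditional density of $X_i$ is proportional to

$$
\phi_v(x)\,w(x-x_{i-1})\,w(x_{i+1}-x)/z(x),
$$

whose integral is $1+O(J_*)$. It is therefore bounded. Its logarithmic derivative has bounded absolute mean, because $\mathbb E|w'/w|(J)=O(\int|w'|)=O(1)$ and $|z'|\le\|\phi_v'\|_\infty\|1-w\|_1$. The end coordinates are treated in the same way, with fewer factors. ∎

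### B. Well-Separated Levels

When $\mu$ is small, it suffices to compare neighbouring samples.

**Lemma 4.** *Fix $\eta>0$ and suppose that $\mu\le\Lambda$. Consider a stationary source with $\mathbb EX_1^2\le1$ and finite $h(X)$. Suppose that its jump density is $O(1)$ and that $\mathbb P(J\le(1+2\eta)J_{\min})=O(J_*\Lambda^{-2})$. Then*

$$
I_T(X;Y)\ge h(X)-\tfrac12\ln(2\pi e)+C_0-O(J_*/\Lambda).
$$

*Proof.* Given $K^{i-1}$, guess that segment $i$ ends at the first $t>T_{i-1}$ with $|Y_{t+1}-Y_t|>(1+\eta)J_{\min}$.

A premature guess has probability at most $2\mu e^{-(1+\eta)^2\Lambda}\le2\Lambda\rho^{-1/2-\eta}$. Let $\xi\sim\mathrm{Normal}(0,2\sigma^2)$. The probability of missing a jump larger than $(1+2\eta)J_{\min}$ is

$$
O\big(\mathbb E[\,|\xi|-\eta J_{\min}]_+\big)=O(\sigma e^{-\eta^2\Lambda}).
$$

The total error probability is therefore $p_e=O(J_*\Lambda^{-2})$.

Given an error, $K_i$ has mean at most $\mu/p_e$. A positive integer variable of mean $M$ has entropy at most $\ln(eM)$. Hence

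$$
H(K_i\mid K^{i-1},Y)\le h_b(p_e)+p_e\ln(e\mu/p_e)=O(J_*/\Lambda).
$$

Finally, $I(X^m;Y)\ge h(X^m)-h(X^m\mid Y,K^m)-H(K^m\mid Y)$. Estimating $X_i$ by $\bar Y_i$ bounds the middle entropy by $m(\frac12\ln(2\pi e)-C_0)$. ∎

### C. The Jump-Penalty Bound

For large $\mu$, the boundaries cannot be located exactly, and a different argument is needed.

**Theorem 5 (Jump-penalty lower bound).** *Fix $B$ and $\epsilon\in(0,\frac12)$. In the range (2), every $B$-regular source satisfies*

$$
I_T(X;Y)\ge h(X)-\tfrac12\ln(2\pi e)+C_0-\mathbb E\,g\big((1-\epsilon)J\big)-O(J_0\ln\Lambda).
$$

*Proof.* A helper who sees $(K^m,Y)$, but not $X^m$, sends messages $G=(G_1,\ldots,G_{m-1})$ that let the receiver locate the boundaries approximately. We use

$$
I(X^m;Y)\ge h(X^m)-h(X^m\mid Y,G)-H(G\mid Y) \tag{16}
$$

and bound the last two terms.

*Step 1: The messages.* For each boundary in turn, the receiver outputs a pair $(l_i,r_i)$. The pair is *valid* if

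$$
0\le T_i-l_i\le K_i/4,\qquad 0\le r_i-T_i-1\le K_{i+1}/4 .
$$

Put $r_0=1$ and $l_m=T_m$. There are three kinds of message, each carrying a mass.

(a) The *null message* has mass $1$. Let $\lambda^2=8(a+1)\ln\rho$. A window of $2n$ consecutive samples *fires* if the means of its two halves differ by more than $2\lambda\sigma/\sqrt n$. Among firing windows that start at or after $r_{i-1}$, the receiver selects the one that ends first, and the shortest in case of a tie. It outputs the first and last positions of that window. If no window fires, the output is invalid.

(b) Let $\delta=\lceil\mu\Lambda^{-5}\rceil$. A *template* is a triple $0\le t_1<t_2<t_3$ of multiples of $\delta$ such that $n_1=t_2-t_1$ and $n_2=t_3-t_2$ lie in $[\mu\Lambda^{-4}/2,\ 2\mu\Lambda]$. Its contrast and weight are

$$
\zeta=\frac1\sigma\sqrt{\frac{n_1n_2}{n_1+n_2}}\left(\frac1{n_2}\sum_{t_2<t\le t_3}Y_t-\frac1{n_1}\sum_{t_1<t\le t_2}Y_t\right),\qquad
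\omega=e^{\min(\Lambda,\,\zeta^2/2)}\,\mathbf 1\{|\zeta|\le2\Lambda^3\}.
$$

The template is *available* at step $i$ if $t_3\le T_m$ and $|t_1-r_{i-1}|\le\mu\Lambda$. It then has mass $\theta\omega$, where $\theta=\rho^{-1/2}\Lambda^{-26}$. Its output is $(t_2,t_2+\delta)$.

(c) An *integer* $k\ge0$ has mass $\rho^{-1}(k+1)^{-2}$ and output $(r_{i-1}+k,\ r_{i-1}+k+1)$.

The helper sends the message of largest mass among those with a valid output, breaking ties by a fixed rule. The integer $T_i-r_{i-1}$ is always valid. The null message has the largest mass of all, so it is sent whenever it is valid.

Let $\Omega_i$ be the total weight of the available templates. The masses are determined by $(Y,G^{i-1})$ and sum to at most $1+\theta\Omega_i+2/\rho$. Normalising them gives

$$
H(G\mid Y)\le\sum_i\mathbb E\left[\ln\frac1{\operatorname{mass}(G_i)}+\theta\Omega_i+\frac2\rho\right]. \tag{17}
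$$

*Step 2: Most boundaries need only the null message.* Put $d_i=9\lambda^2\sigma^2/J_i^2$, so that $d_i/\mu=O(J_0^2/J_i^2)$. Call boundary $i$ *weak* if $\min(K_i,K_{i+1})<300d_i$, and *strong* otherwise. By (4) and the bound on the jump density,

$$
\mathbb P(\text{weak}\mid J_i)=O(J_0^2/J_i^2),\qquad\mathbb P(\text{weak})=O(J_0). \tag{18}
$$

Call the boundary *quiet* if, in every window of length $2n$ inside segments $i$ and $i+1$, the noise means of the two halves differ by at most $\lambda\sigma/\sqrt n$. This fails with probability at most

$$
2e^{-\lambda^2/4}\,\mathbb E(K_i+K_{i+1})^2=O(\rho^{-2}).
$$

Suppose that the boundary is strong and quiet. No window inside segment $i$ fires. Consider the window centred on the boundary with $n=\lfloor d_i\rfloor+1$. It ends in segment $i+1$, and it starts at or after $r_{i-1}$ because the previous pair was valid. It fires because $J_i>3\lambda\sigma/\sqrt n$. The selected window therefore straddles the boundary, and $r_i-T_i-1\le\lfloor d_i\rfloor$.

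If $d_i<1$, the output is exactly $(T_i,T_i+1)$. Otherwise, at most $2d_i$ samples of the selected window follow the boundary. If its half-length is $n$, firing requires $2d_iJ_i/n>\lambda\sigma/\sqrt n$, that is, $n<36d_i$. In both cases,

$$
0\le T_i-l_i\le72d_i,\qquad0\le r_i-T_i-1\le d_i . \tag{19}
$$

In particular, the null message is valid.

*Step 3: The total weight is small.* Fix a template, set $n=n_1+n_2$, and put $\omega=0$ if $t_3>T_m$. Let $u$ be the number of positions from $t_1+1$ to the end of the segment containing it. By memorylessness, $u$ is geometric with mean $\mu$.

If $u\ge n$, then $\zeta$ is standard normal, and this case contributes $O(\Lambda^3)$ to $\mathbb E\omega$.

If $u<n$, the level of that segment enters $\zeta$ with a coefficient of absolute value at least

$$
\frac{\sqrt\rho}{2\Lambda^2}\cdot\frac{\min(u,n-u)}n .
$$

Given the durations, the density of $\zeta$ is thus at most $B$ divided by this quantity. Since $n\le4\mu\Lambda$ and $\ln\mu=O(\Lambda)$,

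$$
\mathbb E\left[\frac{n\,\mathbf 1\{u<n\}}{\min(u,n-u)}\right]\le\frac{2n}\mu(1+\ln n)=O(\Lambda^2).
$$

The weight is at most $e^\Lambda=\sqrt\rho$ and is supported on an interval of length $4\Lambda^3$. Hence $\mathbb E\omega=O(\Lambda^7)$.

Each $r_{i-1}$ lies in segment $i$. The number of steps at which the template is available is therefore at most the number $M$ of segments meeting $[t_1-\mu\Lambda,\ t_1+\mu\Lambda]$. The variable $M-1$ is dominated by a binomial variable of mean at most $2\Lambda$. Thus $\mathbb E[M\mathbf 1\{M>\Lambda^2\}]\le e^{-\Lambda}$ for large $\rho$, and $\mathbb E[\omega M]=O(\Lambda^9)$.

There are at most $8m\Lambda^{17}$ templates with $t_3\le2\mu m$. The others contribute $o(m)$, because $\mathbb E[T_m-2\mu m]_+\to0$. Consequently,

$$
\theta\sum_i\mathbb E\Omega_i=O(m\rho^{-1/2})+o(m). \tag{20}
$$

*Step 4: A weak boundary costs its missing evidence.* Call a weak boundary *ordinary* if $J_i\le\Lambda^2J_0$ and $K_i,K_{i+1}\in[\mu\Lambda^{-4},\mu\Lambda]$. By (4), (18) and the geometric tail, a boundary is weak but not ordinary with probability $O(J_0\Lambda^{-2})$.

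For an ordinary boundary, round $T_{i-1}$ up to a multiple of $\delta$, and round $T_i$ and $T_{i+1}$ down. Each point moves by at most $\delta-1\le\min(K_i,K_{i+1})/\Lambda$. The result is an available template with a valid output.

Write its contrast as $\zeta=\bar\zeta+\nu$, where $\bar\zeta$ is determined by $(X^m,K^m)$ and $\nu$ is conditionally standard normal. The bound on the rounding gives, for large $\rho$,

$$
\bar\zeta^2/2\ge(1-2/\Lambda)^3\mathcal E_i\ge(1-\epsilon)\mathcal E_i,\qquad
|\bar\zeta|\le J_i\sqrt{\mu\Lambda}/\sigma\le\Lambda^3 .
$$

Also, $\zeta^2\ge(1-\epsilon)\bar\zeta^2-\nu^2/\epsilon$. When $|\nu|\le\Lambda^3$, it follows that

$$
\ln\frac1{\theta\omega}=26\ln\Lambda+\big[\Lambda-\zeta^2/2\big]_+
\le26\ln\Lambda+\big[\Lambda-(1-\epsilon)^2\mathcal E_i\big]_++\frac{\nu^2}{2\epsilon}.
$$

By (18), the expected cost of this case is at most $\mathbb Eg((1-\epsilon)J)+O(J_0\ln\Lambda)$.

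In the remaining cases, the boundary is not quiet, or is weak but not ordinary, or is ordinary with $|\nu|>\Lambda^3$. These have total probability $O(J_0\Lambda^{-2})$. The integer message costs at most $\ln\rho+2\ln K_i$, so by (3) they contribute $O(J_0/\Lambda)$. Combining this with (17) and (20) gives

$$
H(G\mid Y)\le m\big[\mathbb Eg((1-\epsilon)J)+O(J_0\ln\Lambda)\big]+o(m). \tag{21}
$$

*Step 5: Estimating the levels.* The interval $[r_{i-1},l_i]$ lies in segment $i$ and has length $\hat K_i\in[K_i/2,K_i]$. Let $\hat X_i$ be the mean of its samples. Comparing the posterior of $X_i$ with $\mathrm{Normal}(\hat X_i,\sigma^2/\hat K_i)$ gives

$$
h(X^m\mid Y,G)\le\sum_i\mathbb E\left[\frac12\ln\frac{2\pi\sigma^2}{\hat K_i}+\frac{K_i(X_i-\hat X_i)^2}{2\sigma^2}\right].
$$

Put $D_i=\bar Y_i-\hat X_i$ and expand the square around $\bar Y_i$. The expectation of the $i$th summand becomes

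$$
\tfrac12\ln(2\pi e)-C_0+\mathbb E\left[\frac12\ln\frac{K_i}{\hat K_i}+\frac{K_iD_i^2}{2\sigma^2}\right]+\mathbb E\left[\frac{K_i(X_i-\bar Y_i)}{\sigma^2}D_i\right]. \tag{22}
$$

Set $\eta_i=\frac14$ if either boundary of segment $i$ is weak, and $\eta_i=72\max(d_{i-1},d_i)/K_i$ otherwise. Here the two ends of the block count as strong and quiet, with $d_0=d_m=0$. The variable $\eta_i\le\frac14$ is determined by $(X^m,K^m)$. Using $\min(1,y)\le y^{2/3}$, (4) and (18), we find

$$
\mathbb E\eta_i=O(J_0)+O\big(\mathbb E\min\{1,(J_0/J)^{4/3}\}\big)=O(J_0).
$$

If both boundaries are quiet, (19) shows that at most $\eta_iK_i$ samples are removed from each end of the segment. Let $S_i$ be the total noise in the segment. Let $V_i$ be the largest absolute noise sum over an initial or final piece of length at most $\eta_iK_i$. Then

$$
\ln(K_i/\hat K_i)\le4\eta_i,\qquad |D_i|\le4(\eta_i|S_i|+V_i)/K_i . \tag{23}
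$$

Doob's inequality gives $\mathbb E[V_i^2\mid X^m,K^m]=O(\sigma^2\eta_iK_i)$. The quiet case therefore contributes $O(\mathbb E\eta_i)=O(J_0)$ to the first expectation in (22). In every case, (23) holds with $\frac14$ in place of $\eta_i$. By the Cauchy–Schwarz inequality, the other case contributes $O(1/\rho)$.

It remains to bound the cross term. Given $(K^m,Y)$, the input has density proportional to

$$
p(x)\prod_ie^{-K_i(x_i-\bar Y_i)^2/(2\sigma^2)}.
$$

Because the helper does not see $X^m$, the variable $D_i$ is determined by $(K^m,Y)$. Integration by parts in $x_i$ therefore shows that the cross term equals $\mathbb E[D_i\,\partial_i\ln p(X^m)]$.

With $\frac14$ in place of $\eta_i$, (23) bounds $|D_i|$ by a variable that is independent of $X^m$ and has mean $O(\sigma\,\mathbb EK^{-1/2})=O(\rho^{-1/2})$. By regularity, the cross term is $O(\rho^{-1/2})$. Hence

$$
h(X^m\mid Y,G)\le m\big[\tfrac12\ln(2\pi e)-C_0+O(J_0)\big].
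$$

Together with (16), (21) and $h(X^m)\ge m\,h(X)$, this proves the theorem. ∎

### D. Proof of Achievability in Theorem 1, and of Theorem 3

For $w(j)=e^{-g((1-\epsilon)j)}$, Lemma 3 gives

$$
h(X)\ge\tfrac12\ln(2\pi e)+\mathbb Eg((1-\epsilon)J)-\frac L{1-\epsilon}-o(J_*). \tag{24}
$$

If $\mu>\Lambda^{1/4}$, then $J_0\ln\Lambda=o(J_*)$. Substituting (24) into Theorem 5, the two penalty terms cancel and leave

$$
I_T(X;Y)\ge C_0-\frac L{1-\epsilon}-o(J_*).
$$

If $\mu\le\Lambda^{1/4}$, the event $K_1=K_2=1$ gives

$$
g(j)\ge\mu^{-2}\Lambda\,[1-j^2/J_{\min}^2]_+ . \tag{25}
$$

Thus $w(j)\le e^{-\epsilon\sqrt\Lambda/2}$ for $|j|\le(1+\epsilon/2)J_{\min}$. Lemma 4 applies with $\eta=\epsilon/4$, and with (24) it gives the same bound.

By (6) and Lemma 1, this is the second assertion of Theorem 1. Since $\epsilon$ is arbitrary, it also completes the proof of the first. ∎

For Theorem 3, integrating Definition 1 gives

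$$
\int_0^\infty g=\tfrac13\,\sigma(2\Lambda)^{3/2}\,\mathbb E\kappa^{-1/2},
$$

which is of order $\Lambda J_0$. Independent standard normal levels are regular, and their jump density is $\pi^{-1/2}e^{-j^2/4}$. Theorem 5 therefore bounds the loss by $((1-\epsilon)\sqrt\pi)^{-1}\int_0^\infty g+O(J_0\ln\Lambda)$ for each fixed $\epsilon$.

For the reverse inequality, apply Theorem 4 with $F=0$, $r=\rho^{-1/4}$ and

$$
\mathcal M=\{i\ge2:\ J_i\le r<J_{i-1},\ \ \mathcal E_i<\Lambda\}.
$$

The gain per boundary is $(1-O(r))\pi^{-1/2}\int_0^rg$, and (5) gives $\int_r^\infty g=o(J_0)$. Also by (5), $\beta_i\le\min(1,8J_0^2/J_i^2)$. The cost per boundary is therefore $O(\mathbb E\beta_i^{2/3})=O(J_0)$. Both errors are $o(\Lambda J_0)$, which proves Theorem 3. ∎

## VII. Two Sampling Regimes

The optimal profile depends on how $\mu$ compares with $\ln\rho$.

### A. Few Samples per Level

**Corollary 1 (Minimum-jump constraint).** *In the range (2), suppose that $\mu=o(\sqrt{\ln\rho})$, as holds for fixed $\mu$ and $\sigma\to0$. Then*

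$$
C_{\rm sync}-C\sim\sigma\sqrt{\frac{2\ln\rho}\pi}.
$$

*For fixed $\epsilon>0$, the jump-shaped source with profile $w(j)=\mathbf 1\{|j|>(1+\epsilon)\sigma\sqrt{2\ln\rho}\}$ has loss at most $(1+\epsilon+o(1))$ times this quantity.*

*Proof.* By (25), $g(uJ_{\min})\to\infty$ for each $u\in[0,1)$, while $g$ vanishes beyond $J_{\min}=\sigma\sqrt{2\ln\rho}$. Hence $L\sim J_{\min}/\sqrt\pi$, and Theorem 1 gives the first claim. The second follows from (15) and Lemma 4 with $\eta=\epsilon/2$. ∎

In this regime, the threshold design of [2] is second-order optimal for real-valued levels, and the corollary identifies the threshold.

### B. Many Samples per Level

**Corollary 2 (Inverse-square repulsion).** *In the range (2), suppose that $\mu/\ln\rho\to\infty$, as holds for fixed $\sigma$ and $\mu\to\infty$. Then $g(uJ_*)\to2/u^2$ for every $u>0$, and*

$$
C_{\rm sync}-C\sim\frac{\ln\rho}{\sqrt{2\rho}} .
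$$

*For fixed $\eta>0$, no family of stationary unit-power sources with $J\ge\eta J_*$ almost surely comes within $o(L)$ of capacity.*

*Proof.* Here $J_*=\Lambda/\sqrt\rho$. Put $y=2\mu/(\Lambda u^2)$, so that $y\to\infty$, $y=o(\mu)$ and

$$
g(uJ_*)=\frac\Lambda y\int_0^y\mathbb P(\kappa\le s)\,ds .
$$

For $s\to\infty$ with $s=o(\mu)$, we claim that $\mathbb P(\kappa\le s)\sim2s/\mu$. The lower bound follows from $\kappa\le\min(K_1,K_2)$. For the upper bound, fix $\epsilon>0$. If $\kappa\le s$, then either the smaller duration is at most $(1+\epsilon)s$, or both are at most $(1+1/\epsilon)s$. The latter event has probability $O(s^2/\mu^2)$, which proves the claim.

Since also $\mathbb P(\kappa\le s)\le4s/\mu$ for all $s$, we obtain $g(uJ_*)\sim\Lambda y/\mu=2/u^2$. By (5) and dominated convergence,

$$
L\sim\frac{J_*}{\sqrt\pi}\int_0^\infty\big(1-e^{-2/u^2}\big)\,du=\sqrt2\,J_*=\frac{\ln\rho}{\sqrt{2\rho}} .
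$$

For the last assertion, apply Theorem 2 to a nonzero function $\chi\ge0$ supported in $(0,\eta)$. ∎

For the sequencer parameters used in [1], $\mu$ lies between about $9$ and $16$, and $\Lambda$ between about $2$ and $4$. This suggests that soft profiles are the more relevant ones in practice. Our relative error bounds decay only logarithmically, however, so the theorems do not certify a numerical value at those parameters.

## VIII. Conclusion

For real-valued levels of unit average power, and in the high-SNR range (2), the capacity lost to unknown segment boundaries is asymptotically a single integral of a two-segment jump penalty. The same penalty gives the transition rule of a second-order optimal Markov source, and it fixes the distribution of small jumps in every second-order optimal stationary source. The jump distance, which entered [1] through a lower bound, therefore also governs the converse.

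The loss at moderate SNR remains open, as do the corresponding laws for fixed finite pore models and for non-geometric durations.

## References

[1] B. McBain and E. Viterbo, "Information rate decomposition for noisy nanopore channels with geometric duplication," arXiv:2606.06808, 2026.

[2] B. McBain, E. Viterbo, and J. Saunderson, "Finite-state semi-Markov channels for nanopore sequencing," in *Proc. IEEE ISIT*, 2022, pp. 216–221.

[3] B. McBain, E. Viterbo, and J. Saunderson, "Information rates of the noisy nanopore channel," *IEEE Trans. Inf. Theory*, vol. 70, no. 8, pp. 5640–5652, 2024.

[4] B. McBain, J. Saunderson, and E. Viterbo, "On noisy duplication channels with Markov sources," in *Proc. IEEE ISIT*, 2024, pp. 3438–3443.

[5] V. A. Rameshwar and N. Weinberger, "On achievable rates over noisy nanopore channels," *IEEE J. Sel. Areas Inf. Theory*, vol. 6, pp. 270–282, 2025.

[6] M. Mitzenmacher, "Capacity bounds for sticky channels," *IEEE Trans. Inf. Theory*, vol. 54, no. 1, pp. 72–77, 2008.

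[7] M. Cheraghchi and J. Ribeiro, "Sharp analytical capacity upper bounds for sticky and related channels," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, 2019.

[8] M. Kovačević, "Exact capacity results for sticky channels," arXiv:2607.28281, 2026.

[9] Y.-C. Huang, U. Niesen, and P. Gupta, "Energy-efficient communication in the presence of synchronization errors," arXiv:1301.6589, 2013.

[10] Y. Kanoria and A. Montanari, "Optimal coding for the binary deletion channel with small deletion probability," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013.

[11] A. Lapidoth and S. M. Moser, "Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[12] N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret, "Optimal change-point detection and localization," *Ann. Statist.*, vol. 51, no. 4, 2023.

[13] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Peredachi Inf.*, vol. 3, no. 4, 1967.
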